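\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}

\title{Variable Metric Splitting of Dirichlet Energies\\ in Polylogarithmically Many Iterations\\ on Every Planar Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much three operator splitting can gain by changing its metric.
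We study $f+g+h$, where $g$ and $h$ are the row and column Dirichlet energies of an arbitrary subset of the $N\times N$ grid, and $f$ is convex with a $1$-Lipschitz gradient.
The row and column operators need not commute.
We construct an explicit cycle of diagonal metrics that reduces the objective gap by a factor $\epsilon$ in $O(\kappa\log^3N\log(1/\epsilon))$ iterations on every such region.
Here $\kappa$ is a condition number relative to the energy norm, equal to one for Poisson's equation.
If the complement of the region is connected, $\log^3N$ improves to $\log N$.
The improved bound also holds in every dimension, with one proximal step per direction, if the complement satisfies a density condition.
Two lower bounds delimit these results.
Fixed or slowly varying diagonal metrics need $N/\mathrm{polylog}\,N$ iterations, even on the square.
In three dimensions, there are regions on which diagonal metrics whose steps are nonexpansive in the energy norm need polynomially many iterations.
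\end{abstract}

\section{Introduction}

Let $d,N\ge2$, let $\Omega$ be a nonempty subset of $Q_N:=\{1,\dots,N\}^d$, and let $\R^\Omega$ be the space of functions on $\Z^d$ that vanish outside $\Omega$. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^\Omega}P(x):=f(x)+\sum_{i=1}^dg_i(x),\qquad
g_i(x):=\tfrac12\sum_{p\in\Z^d}\bigl(x(p+e_i)-x(p)\bigr)^2,
\end{equation}
with $f$ differentiable. In the plane, \eqref{eq:problem} has three terms: a smooth one, one that decouples over rows, and one that decouples over columns. The region $\Omega$ acts as a mask or support constraint, and may have holes of any size and shape.

\citet{SI} allow the metric in the three operator splitting of \citet{DY} to change at every iteration, and they test per-pixel metrics on a row--column splitting from tomography. Their analysis treats a change of metric as a perturbation. The error bound is multiplied by the accumulated change, so the change must be rationed. A bound of this form cannot show that a varying metric is better than the best fixed one.

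The classical evidence that it can be far better comes from the alternating direction implicit (ADI) method \citep{PR,DR}. On a square, with $f$ linear, cycling through scalar step sizes lowers the iteration count from order $N$ to order $\log N$. The proof diagonalizes the row and column operators simultaneously, and \citet{BV} showed that this essentially confines it to rectangles.

We show that per-pixel metrics give a polylogarithmic count on every planar region. \Cref{alg:main} cycles through levels $j=0,\dots,J$. At level $j$, the step size at a point $p$ is proportional to a smoothed version $\omega_j(p)$ of
\[
\min\bigl\{4^j,\ \operatorname{dist}(p,\Z^d\setminus\Omega)^2\bigr\}.
\]

\begin{algorithm}
\caption{Splitting with graded diagonal metrics}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_0\in\R^\Omega$, smoothness constant $L\in[0,1]$
\STATE $\gamma\gets\frac12$, \quad $J\gets\max\{j: 4^j\le N^2,\ 4^jL\le1\}$
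\FOR{$k=0,1,2,\dots$}
\STATE $j\gets k\bmod(J+1)$, \quad $u^i\gets\nabla g_i(z_k)$ for $i=2,\dots,d$\label{line:dual}
\LOOP
\STATE $M_k\gets\diag(\gamma\omega_j)^{-1}$ \hfill\COMMENT{$\omega_j$ is defined in \eqref{eq:omega}}
\STATE $x^1\gets\prox_{M_k,g_1}\bigl(z_k-M_k^{-1}(\nabla f(z_k)+u^2+\dots+u^d)\bigr)$\label{line:first}
\STATE $x^i\gets\prox_{M_k,g_i}\bigl(x^{i-1}+M_k^{-1}u^i\bigr)$ for $i=2,\dots,d$\label{line:rest}
\STATE \textbf{if} $P(x^d)\le P(z_k)-\frac14\|x^d-z_k\|_{M_k+A}^2$ \textbf{then break else} $\gamma\gets\gamma/2$\label{line:test}
\ENDLOOP
\STATE $z_{k+1}\gets x^d$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $A$ is the Hessian of $\sum_ig_i$. For $d=2$, lines \ref{line:dual}, \ref{line:first} and \ref{line:rest} are the iteration of Suh and Isaac started from $u_0=\nabla g_2(z_0)$, because their dual update returns $\nabla g_2(z_{k+1})$. Only the choice and acceptance of the metric differ. For $d\ge3$ these lines are the scheme of \citet{DR} and \citet{DG}, written with a diagonal metric. Each proximal step consists of independent tridiagonal solves, and so costs $O(|\Omega|)$ operations.

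\subsection{Our contribution}

Suppose that $f$ is convex with an $L$-Lipschitz gradient, $L\le1$, and put $\kappa=1+LN^2$. \Cref{cor:main} bounds the number of iterations needed to reduce $P-\min P$ by a factor $\epsilon$ by
\begin{itemize}
\item $O(\kappa\log^3N\log(1/\epsilon))$ for \emph{every} region in the plane;
\item $O(\kappa\log N\log(1/\epsilon))$ for planar regions with connected complement;
\item $O(\kappa\log N\log(1/\epsilon))$ in every fixed dimension, if the complement has a fixed positive density in the sense of \cref{prop:hardy}(c).
\end{itemize}
A second version covers uniformly elliptic energies with rough or nonlinear coefficients. There $\kappa$ is the ellipticity ratio, and the last two bounds gain a factor $\log N$.

The main step is \cref{lem:coercive}. If the step size field is graded like a squared distance, the commutators created by the boundary can be absorbed, and the objective itself decreases. This Lyapunov function does not involve the metric, so changing the metric costs nothing. One cycle then acts as a multilevel method, whose rate is controlled by the constant in Hardy's inequality on $\Omega$ (\cref{thm:cycle}).

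\Cref{sec:lower} gives two limits. On the square, every fixed diagonal metric needs $\Omega(N)$ iterations, and every sequence obeying the rule of Suh and Isaac with parameter $\rho$ needs $\Omega(N/\log^\rho N)$. Rapid variation is therefore exponentially better. In three dimensions, some hypothesis on the region is necessary as long as each step is nonexpansive in the energy norm.

The functions $g_i$ are quadratic throughout, so total variation is not covered. Multigrid and graph-based solvers \citep{ST} already solve Poisson's equation in nearly linear time. Our results concern what the splitting iteration can achieve through its metric alone.

\subsection{Related work}

\citet{CV} and \citet{GAM} analyze variable metrics under summability conditions on the changes. \citet{SI} relax summability, building on the adaptive method of \citet{PG}. \citet{GB} optimize a fixed metric. \citet{ZGU} learn a preconditioner for the fixed-point residual and compare it with the best fixed one. None of these results gives a rate that improves on all fixed metrics.

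The early ADI theory is surveyed by \citet{BVY}, and diagonal scalings in ADI go back to \citet{WH}. Without commutativity, \citet{Pearcy} proved convergence for sufficiently long cycles, and \citet{Widlund} treated variable coefficients on a rectangle. \citet{Guilinger} and \citet{LR} studied smooth initial errors. Guilinger's use of positivity of the product of the row and column operators on special convex regions is the closest precedent for \cref{lem:coercive}. We know of no earlier polylogarithmic bound for ADI that holds on all planar regions.

Our analysis of a cycle follows the theory of successive subspace corrections \citep{BPWX,XZ}. Splines supported inside an irregular region, and the logarithmic losses they incur in the plane, appear in \citet{KY}. The proof of \cref{lem:coercive} is a discrete, weighted form of the standard argument for G{\aa}rding's inequality.

\section{Background, notation, and assumptions}

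The letters $C$ and $c$ denote positive constants that depend only on $d$. Norms without a subscript are Euclidean, and distances on $\Z^d$ are taken in the maximum norm. We write $\|x\|_M^2=\langle Mx,x\rangle$ and $\prox_{M,g}(y)=\arg\min_x g(x)+\frac12\|x-y\|_M^2$.

\paragraph{Grid operators}
Let $\tau_ix=x(\cdot+e_i)$, $D_i=\tau_i-I$, and $\Lambda_i=D_i^*D_i$. These operators act on all of $\Z^d$ and commute. For $U\subseteq[d]:=\{1,\dots,d\}$, put $D_U=\prod_{i\in U}D_i$ and $\tau_U=\prod_{i\in U}\tau_i$.

The Hessian of $g_i$ on $\R^\Omega$ is $H_i=\one_\Omega\Lambda_i$. The $H_i$ do not commute in general. Their sum $A$ satisfies $N^{-2}I\preceq A\preceq4dI$. We use $\|x\|_A^2=\sum_i\|D_ix\|^2$ for every finitely supported $x$.

\paragraph{Hat kernels}
For $r=2^j$, let $\theta_r(t)=r^{-2}\max\{r-|t|,0\}$ and $\phi_j(p)=\prod_i\theta_r(p_i)$. This is a probability kernel supported within distance $r-1$ of the origin. The first and second differences of $\theta_r$ have $\ell^1$ norms $2/r$ and $4/r^2$. Moreover $\phi_{j+1}=\phi_j*\psi_j$, where $\psi_j$ is the tensor product of the kernels with weights $\frac14,\frac12,\frac14$ at $-r,0,r$.

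\paragraph{The Hardy constant}
Let $\delta(p)$ be the distance from $p$ to $\Z^d\setminus\Omega$. We denote by $\HH$ the least constant such that
\begin{equation}\label{eq:hardy}
\sum_{p\in\Omega}\frac{x(p)^2}{\delta(p)^2}\le\HH\|x\|_A^2\qquad\text{for all }x\in\R^\Omega.
\end{equation}
Testing with a single point at which $\delta=1$ shows that $\HH\ge1/(2d)$.

\paragraph{Regularity assumptions}
Fix $L\in[0,1]$ and put $E=A+LI$. We assume either that
\begin{equation}\tag{A1}\label{A1}
f\text{ is convex and }\nabla f\text{ is }L\text{-Lipschitz},
\end{equation}
or the weaker condition that
\begin{equation}\tag{A1$'$}\label{A1p}
P\text{ is convex and }\|\nabla P(x)-\nabla P(y)\|_{E^{-1}}\le\|x-y\|_E\text{ for all }x,y.
\end{equation}
The restriction $L\le1$ excludes only the case in which $E$ is already within a factor $4d+1$ of $LI$. We also assume that $P$ has a minimizer $x^\star$, with value $P^\star$, such that
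\begin{equation}\tag{A2}\label{A2}
P(x)-P^\star\ge\tfrac1{2\kappa}\|x-x^\star\|_E^2\quad\text{for all }x.
\end{equation}
Condition \eqref{A1} implies \eqref{A2} with $\kappa=1+LN^2$. For discretizations with $L=O(N^{-2})$ this is independent of the mesh.

Conditions \eqref{A1p} and \eqref{A2} also hold, with $L=0$, for
$P(x)=\sum_{i,p}F_{i,p}(D_ix(p))-\langle b,x\rangle$ whenever $\kappa^{-1}\le F_{i,p}''\le1$. One takes $f=P-\sum_ig_i$. No continuity in $p$ is required.

Finally, put $\varrho_j=\min\{2^j,\max\{1,\delta\}\}$. We assume that each $\omega_j$ vanishes outside $\Omega$ and that
\begin{equation}\tag{A3}\label{A3}
\begin{gathered}
\tfrac1{36}\varrho_j^2\le\omega_j\le\tfrac43\varrho_j^2\text{ on }\Omega,\qquad
\omega_j\text{ is constant on }\{\delta\ge3\cdot2^j\},\\
|D_R\omega_j|\le3\cdot6^d\varrho_j^{2-|R|}\text{ on }\Z^d\text{ for all }R\subseteq[d].
\end{gathered}
\end{equation}
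\Cref{sec:selection} constructs such fields for every $\Omega$.

\section{Convergence}

\paragraph{Behavior within one iteration}
Let $M$ be any positive diagonal metric, and let $W=M^{-1}$. The optimality conditions of lines \ref{line:first} and \ref{line:rest}, applied from a point $z$, are
\[
(M+H_1)(x^1-z)=-\nabla P(z),\qquad(M+H_i)(x^i-z)=M(x^{i-1}-z).
\]
The step $s=x^d-z$ therefore solves
\begin{equation}\label{eq:B}
Bs=-\nabla P(z),\qquad B:=(M+H_1)W(M+H_2)\cdots W(M+H_d).
\end{equation}
The matrix $B$ need not be symmetric, and its quadratic form can be negative. Grading the step sizes prevents the latter.

\begin{lemma}\label{lem:coercive}
There is $\gamma_d\in(0,\frac12]$, depending only on $d$, with the following property. If $\omega_j$ satisfies \eqref{A3}, $0<\gamma\le\gamma_d$, and $W=\diag(\gamma\omega_j)$, then
\[
\langle Bx,x\rangle\ge\tfrac78\|x\|_{M+A}^2\qquad\text{for all }x\in\R^\Omega.
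\]
\end{lemma}
\begin{proof} See Appendix~\ref{pf:coercive}. \end{proof}

Every level-$j$ metric tried by \cref{alg:main} satisfies
\begin{equation}\label{eq:Mlower}
M\succeq4^{-j}I\succeq LI,
\end{equation}
because $\gamma\le\frac12$ and $\omega_j\le\frac434^j$.

\begin{proposition}\label{prop:descent}
Let \eqref{A1p} and \eqref{A3} hold. If $\gamma\le\gamma_d$, the test on line \ref{line:test} succeeds from every point and at every level. Hence $\gamma\in[\gamma_d/2,1/2]$ throughout, and the whole run contains at most $C$ rejected steps.
\end{proposition}
\begin{proof}
By \eqref{A1p}, \eqref{eq:B}, \eqref{eq:Mlower} and \cref{lem:coercive},
\[
P(z+s)\le P(z)-\langle Bs,s\rangle+\tfrac12\|s\|_E^2\le P(z)-\tfrac38\|s\|_{M+A}^2.\qedhere
\]
\end{proof}

\paragraph{Progress over one cycle}
Any error can be divided among the levels so that each level sees its share as a smooth function, supported where the step size is constant.

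\begin{lemma}\label{lem:decomposition}
Let \eqref{A3} hold, and let $B_j$ be the matrix \eqref{eq:B} at level $j$, with any $\gamma\in[\gamma_d/2,1/2]$. For each $v\in\R^\Omega$ there are $v_0,\dots,v_J\in\R^\Omega$ with sum $v$, and numbers $b_j\ge0$, such that
\[
\|B_j^Tv_j\|+\|Av_j\|\le C2^{-j}b_j,\qquad\sum_jb_j^2\le C\HH\|v\|_E^2.
\]
The tails $t_j=\sum_{i>j}v_i$ satisfy $\|t_j\|\le\|v\|$ and $\sum_j\|t_j\|_E^2\le C(\HH+J)\|v\|_E^2$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:decomposition}. \end{proof}

\begin{theorem}\label{thm:cycle}
Let \eqref{A1p}, \eqref{A2} and \eqref{A3} hold. Put $K=\HH$ if \eqref{A1} holds, and $K=\HH+J$ otherwise. Then the iterates of \cref{alg:main} satisfy
\[
P(z_{m(J+1)})-P^\star\le\Bigl(1-\frac{c}{\kappa K}\Bigr)^m\bigl(P(z_0)-P^\star\bigr),\qquad m=0,1,2,\dots.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{pf:cycle}. \end{proof}

\section{Metric selection}\label{sec:selection}

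We take
\begin{equation}\label{eq:omega}
\omega_j:=\one_\Omega+\sum_{i=1}^j4^i\chi_i,\qquad\chi_i:=\phi_i*\one_{\{\delta>2^{i+1}\}}.
\end{equation}
These fields depend only on $\Omega$. A distance transform and running sums produce all of them in $O(N^d\log N)$ operations.

\begin{lemma}\label{lem:fields}
For every $\Omega$, the fields \eqref{eq:omega} satisfy \eqref{A3}.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:fields}. \end{proof}

It remains to bound $\HH$. The following are discrete forms of known Hardy inequalities.

\begin{proposition}\label{prop:hardy}
\begin{enumerate}
\item[(a)] If $d=2$, then $\HH\le C\log^2N$.
\item[(b)] If $d=2$ and $\Z^2\setminus\Omega$ is connected by nearest-neighbor edges, then $\HH\le C$.
\item[(c)] Suppose that for each $p\in\Omega$, at least a fraction $\vartheta$ of the grid points within distance $2\delta(p)$ of $p$ lie outside $\Omega$. Then $\HH\le C\vartheta^{-2}$.
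\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{pf:hardy}. \end{proof}

By the exterior cone condition, the grid points of a fixed bounded Lipschitz domain satisfy (c) with $\vartheta$ independent of the mesh.

\begin{corollary}\label{cor:main}
Let \eqref{A1p} and \eqref{A2} hold, and let $\epsilon\in(0,\frac12]$. With the fields \eqref{eq:omega}, \cref{alg:main} reaches $P(z_k)-P^\star\le\epsilon(P(z_0)-P^\star)$ within
\[
C\kappa\log^3N\log(1/\epsilon)
\]
iterations for every $\Omega\subseteq\{1,\dots,N\}^2$. In cases (b) and (c) of \cref{prop:hardy}, with $\vartheta$ fixed, the count is $O(\kappa\log N\log(1/\epsilon))$ under \eqref{A1} and $O(\kappa\log^2N\log(1/\epsilon))$ under \eqref{A1p}.
\end{corollary}
\begin{proof}
A cycle has $J+1\le C\log N$ iterations. Combine \cref{thm:cycle}, \cref{lem:fields} and \cref{prop:hardy}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

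In this section we run lines \ref{line:dual}, \ref{line:first} and \ref{line:rest} with arbitrary positive diagonal metrics and accept every step. The metrics may be chosen with full knowledge of the problem and its solution.

\subsection{Slowly varying metrics}

Following \citet{SI}, let $\Delta(M,M')$ be the least $a\ge1$ with $a^{-1}M\preceq M'\preceq aM$, and let $\Delta_{0,k}=\prod_{i=1}^k\Delta(M_{i-1},M_i)$.

\begin{theorem}\label{thm:slow}
Let $d=2$, $\Omega=Q_N$ and $f=0$. There is $z_0\ne0$ such that, for every sequence of positive diagonal metrics,
\[
\|z_k\|_A\le\tfrac1{10}\|z_0\|_A\quad\Longrightarrow\quad k\,\Delta_{0,k-1}\ge N/14.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{pf:slow}. \end{proof}

A fixed metric thus needs $N/14$ iterations. The rule of Suh and Isaac allows $\Delta(M_{i-1},M_i)\le1+\rho/(i(1+\log i))$, and it never backtracks when $f=0$. It gives $\Delta_{0,k}=O((1+\log k)^\rho)$, and hence needs $\Omega(N/\log^\rho N)$ iterations. \Cref{alg:main} needs $O(\log N)$ on the same instance.

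\subsection{Stable metrics}

When $f$ is linear, a step multiplies the error by $T_M=I-B^{-1}A$. Call $M$ \emph{stable} if $T_M$ is nonexpansive in $\|\cdot\|_A$. Equivalently, $2\langle Bx,x\rangle\ge\|x\|_A^2$ for all $x$. The metrics of \cref{lem:coercive} are stable.

\begin{remark}[One hole forces stable scalar steps to be short]
Let $\Omega$ be a large square with its center removed, and put the origin at the hole. Define $\zeta(t)=\max\{1-|t|/32,0\}$, $\alpha=\frac12(\zeta-\one_{\{0\}})$, and $x(p)=\alpha(p_1)\zeta(p_2)+\zeta(p_1)\alpha(p_2)$. Then $x\in\R^\Omega$ and $\|D_1D_2x\|\le\frac12$, so
\[
\langle H_1x,H_2x\rangle=\|D_1D_2x\|^2-\zeta(1)^2<-\tfrac12.
\]
Stability of $M=w^{-1}I$ requires $2w^{-1}\|x\|^2+\|x\|_A^2\ge w$. This bounds $w$ by an absolute constant.
\end{remark}

In the plane, \eqref{eq:omega} overcomes this obstruction on every region. In three dimensions no stable diagonal choice does.

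\begin{theorem}\label{thm:three}
Let $d=3$. For infinitely many $N$ there is $\Omega\subset Q_N$ with the following property. For $f(x)=-\sum_px(p)$ and $z_0=0$, every sequence of stable diagonal metrics needs at least $cN^{1/16}/\sqrt{\log N}$ iterations to halve $\|z_k-x^\star\|_A$.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:three}. \end{proof}

\section{Conclusion}

For row and column Dirichlet energies, rapidly varying diagonal metrics make three operator splitting converge in polylogarithmically many iterations on every planar region, provided the smooth term is well conditioned in the energy norm. Fixed and slowly varying metrics need nearly $N$ iterations on the square. In higher dimensions the upper bound holds under Hardy's inequality, and in three dimensions it cannot hold on all regions with stable metrics.

We do not know whether cycles containing unstable steps can avoid that obstruction, or whether the exponent three in \cref{cor:main} can be lowered to one. We have not optimized constants or run numerical experiments.

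\begin{thebibliography}{99}\small
\bibitem[Ancona(1986)]{Ancona} A. Ancona. On strong barriers and an inequality of Hardy for domains in $\R^n$. \emph{J. London Math. Soc.}, 34:274--290, 1986.
\bibitem[Birkhoff and Varga(1959)]{BV} G. Birkhoff and R. S. Varga. Implicit alternating direction methods. \emph{Trans. Amer. Math. Soc.}, 92:13--24, 1959.
\bibitem[Birkhoff et~al.(1962)]{BVY} G. Birkhoff, R. S. Varga, and D. Young. Alternating direction implicit methods. \emph{Advances in Computers}, 3:189--273, 1962.
\bibitem[Bramble et~al.(1991)]{BPWX} J. H. Bramble, J. E. Pasciak, J. Wang, and J. Xu. Convergence estimates for product iterative methods with applications to domain decomposition. \emph{Math. Comp.}, 57:1--21, 1991.
\bibitem[Combettes and V\~u(2014)]{CV} P. L. Combettes and B. C. V\~u. Variable metric forward-backward splitting with applications to monotone inclusions in duality. \emph{Optimization}, 63:1289--1318, 2014.
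\bibitem[Davis and Yin(2017)]{DY} D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.}, 25:829--858, 2017.
\bibitem[Douglas and Gunn(1964)]{DG} J. Douglas and J. E. Gunn. A general formulation of alternating direction methods. \emph{Numer. Math.}, 6:428--453, 1964.
\bibitem[Douglas and Rachford(1956)]{DR} J. Douglas and H. H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. \emph{Trans. Amer. Math. Soc.}, 82:421--439, 1956.
\bibitem[Giselsson and Boyd(2017)]{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62:532--544, 2017.
\bibitem[Gon\c{c}alves et~al.(2018)]{GAM} M. L. N. Gon\c{c}alves, M. M. Alves, and J. G. Melo. Pointwise and ergodic convergence rates of a variable metric proximal alternating direction method of multipliers. \emph{J. Optim. Theory Appl.}, 177:448--478, 2018.
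\bibitem[Guilinger(1965)]{Guilinger} W. H. Guilinger. The Peaceman--Rachford method for small mesh increments. \emph{J. Math. Anal. Appl.}, 11:261--277, 1965.
\bibitem[Haj{\l}asz(1999)]{Hajlasz} P. Haj{\l}asz. Pointwise Hardy inequalities. \emph{Proc. Amer. Math. Soc.}, 127:417--423, 1999.
\bibitem[Kornhuber and Yserentant(1994)]{KY} R. Kornhuber and H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. \emph{Contemp. Math.}, 180:49--60, 1994.
\bibitem[Lynch and Rice(1968)]{LR} R. E. Lynch and J. R. Rice. Convergence rates of ADI methods with smooth initial error. \emph{Math. Comp.}, 22:311--335, 1968.
\bibitem[Peaceman and Rachford(1955)]{PR} D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. \emph{J. Soc. Indust. Appl. Math.}, 3:28--41, 1955.
\bibitem[Pearcy(1962)]{Pearcy} C. Pearcy. On convergence of alternating direction procedures. \emph{Numer. Math.}, 4:172--176, 1962.
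\bibitem[Pedregosa and Gidel(2018)]{PG} F. Pedregosa and G. Gidel. Adaptive three operator splitting. In \emph{ICML}, 2018.
\bibitem[Spielman and Teng(2014)]{ST} D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35:835--885, 2014.
\bibitem[Suh and Isaac(2026)]{SI} H. Suh and T. Isaac. Variable metric three operator splitting. arXiv preprint, October 2026.
\bibitem[Wachspress and Habetler(1960)]{WH} E. L. Wachspress and G. J. Habetler. An alternating-direction-implicit iteration technique. \emph{J. Soc. Indust. Appl. Math.}, 8:403--424, 1960.
\bibitem[Widlund(1966)]{Widlund} O. B. Widlund. On the rate of convergence of an alternating direction implicit method in a noncommutative case. \emph{Math. Comp.}, 20:500--515, 1966.
\bibitem[Xu and Zikatanov(2002)]{XZ} J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. \emph{J. Amer. Math. Soc.}, 15:573--597, 2002.
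\bibitem[Zhang et~al.(2026)]{ZGU} W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of \cref{lem:coercive} (coercivity)}\label{pf:coercive}

Write $\omega=\omega_j$ and $\varrho=\varrho_j$, and identify a function with the operator of multiplication by it. Since $\varrho\ge1$ is $1$-Lipschitz, its values at points at distance one differ by a factor of at most two. For $S=\{i_1<\dots<i_m\}$ put
\[
K_S=\Lambda_{i_1}\omega\Lambda_{i_2}\cdots\omega\Lambda_{i_m}.
\]
Because $\omega$ vanishes outside $\Omega$, we have $WH_i=\gamma\omega\Lambda_i$ on $\R^\Omega$. Expanding $B=M(I+WH_1)\cdots(I+WH_d)$ gives
\begin{equation}\label{eq:expand}
\langle Bx,x\rangle=\|x\|_{M+A}^2+\sum_{|S|\ge2}\gamma^{|S|-1}\langle K_Sx,x\rangle.
\end{equation}

\emph{Step 1: a normal form.} We claim that
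\begin{equation}\label{eq:normal}
K_S=\sum_{U,V\subseteq S}D_U^*\,a_{U,V}\,D_V,
\end{equation}
where each $a_{U,V}$ is a sum of at most $C$ products of $m-1$ factors. Each factor has the form $\tau_{R'}D_R\omega$ with $R,R'\subseteq S$. In each product, the sizes $|R|$ add up to $2m-|U|-|V|$. The coefficient $a_{S,S}$ consists of exactly one product.

For $m=1$ this is $\Lambda_i=D_i^*D_i$. For the inductive step we use the product rule and its adjoint,
\[
D_i\,a=(\tau_ia)D_i+(D_ia),\qquad a\,D_i^*=D_i^*(\tau_ia)+(D_ia).
\]
Let $i<\min S$, so that $K_{S\cup\{i\}}=D_i^*D_i\,\omega K_S$. The second rule gives
\[
\omega D_U^*=\sum_{U'\subseteq U}D_{U'}^*\,(\tau_{U'}D_{U\setminus U'}\omega).
\]
Put $a'=(\tau_{U'}D_{U\setminus U'}\omega)\,a_{U,V}$. Its products have $m$ factors and contain $2m-|U'|-|V|$ differences. The first rule gives
\[
D_i^*D_iD_{U'}^*\,a'D_V=D_{U'\cup\{i\}}^*(\tau_ia')D_{V\cup\{i\}}+D_{U'\cup\{i\}}^*(D_ia')D_V.
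\]
In each term of the product rule for $D_ia'$, one factor is differenced in direction $i$ and some of the others are shifted in that direction. Since $i\notin S$, no factor is differenced or shifted twice in one direction. Both terms therefore have the claimed form and number of differences. The leading coefficient arises only from the first term with $U'=U=V=S$. This proves the claim.

\emph{Step 2: one term of \eqref{eq:expand}.} Put $X_U=\|\varrho^{|U|-1}D_Ux\|$. By Step 1 and \eqref{A3},
$|a_{U,V}|\le C\varrho^{|U|+|V|-2}$, so
\[
|\langle D_Ux,a_{U,V}D_Vx\rangle|\le CX_UX_V.
\]
The coefficient $a_{S,S}$ is a product of $m-1$ shifts of $\omega$. It is nonnegative everywhere, and it is at least $c\varrho^{2m-2}$ where $\delta\ge2$. Where $\delta\le1$ we have $\varrho=1$, and the sum of $|D_Sx|^2$ over these points is at most $CX_\emptyset^2$. Hence
\[
\langle D_Sx,a_{S,S}D_Sx\rangle\ge cX_S^2-CX_\emptyset^2.
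\]
Applying Young's inequality to the remaining terms of \eqref{eq:normal}, we obtain
\[
\langle K_Sx,x\rangle\ge cX_S^2-C\sum_{U\subsetneq S}X_U^2.
\]

\emph{Step 3: absorption.} If $U\subsetneq S$ and $|U|\ge2$, then $\gamma^{|S|-1}\le\gamma\cdot\gamma^{|U|-1}$. If $|U|\le1$ and $|S|\ge2$, then $\gamma^{|S|-1}\le\gamma$. The sum in \eqref{eq:expand} is therefore at least
\[
\sum_{|U|\ge2}(c-C\gamma)\gamma^{|U|-1}X_U^2-C\gamma\Bigl(X_\emptyset^2+\sum_iX_{\{i\}}^2\Bigr).
\]
Here $\sum_iX_{\{i\}}^2=\|x\|_A^2$ and $X_\emptyset^2\le\frac43\gamma\|x\|_M^2\le\|x\|_M^2$. It suffices to choose $\gamma_d\le\frac12$ with $C\gamma_d\le\min\{c,\frac18\}$. \qed

\subsection{Proof of \cref{lem:decomposition} (multilevel decomposition)}\label{pf:decomposition}

Put $\tilde v_0=v$ and $\tilde v_{J+1}=0$, and let $\tilde v_j=\one_{\{\delta\ge2^{j+2}\}}v$ for $1\le j\le J$. Define
\[
\eta_j=\tilde v_j-\psi_j*\tilde v_{j+1},\qquad
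v_j=\phi_j*\eta_j=\phi_j*\tilde v_j-\phi_{j+1}*\tilde v_{j+1},\qquad
b_j=2^{-j}\|\eta_j\|.
\]
Since $\phi_0$ is the unit mass at the origin, the $v_j$ sum to $v$, and $t_j=\phi_{j+1}*\tilde v_{j+1}$. For $j\ge1$, the functions $\phi_j*\tilde v_j$ and $v_j$ are supported in $\{\delta\ge3\cdot2^j+1\}$. In particular, every $v_j$ belongs to $\R^\Omega$.

\emph{Operator bounds.} Since $\|\Lambda_i\phi_j\|_1=4\cdot4^{-j}$, we have $\|Av_j\|\le4d\,4^{-j}\|\eta_j\|$. Also $\|B_0\|\le C$, because $cI\preceq W\preceq I$ at level zero.

For $j\ge1$, write $B_j^T=(I+H_dW)\cdots(I+H_1W)M$ and apply it to $v_j$. Each factor enlarges the support by one point in a new direction. All intermediate functions are therefore supported in $\{\delta\ge3\cdot2^j\}$. On that set $W$ equals a constant $w\in[c4^j,4^j]$. Thus
\[
B_j^Tv_j=w^{-1}\Bigl(\prod_i(I+w\Lambda_i)\phi_j\Bigr)*\eta_j.
\]
The kernel in parentheses is a tensor product whose $\ell^1$ norm is at most $(1+4w4^{-j})^d\le5^d$. Hence $\|B_j^Tv_j\|\le C4^{-j}\|\eta_j\|$.

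\emph{The sum of the $b_j^2$.} The definition of $J$ gives $4^{-J}\le4\max\{N^{-2},L\}$, so $b_J\le2\|v\|_E$. For $j<J$,
\[
\|\eta_j\|\le\|v-\psi_j*v\|+2\|v-\tilde v_{j+1}\|.
\]
The Fourier transform of $\psi_j$ is $\prod_i\cos^2(2^{j-1}\xi_i)$, which differs from $1$ by at most $\min\{1,4^j|\xi|^2\}$. For $\xi\in[-\pi,\pi]^d$,
\[
\sum_{j\ge0}4^{-j}\min\{1,4^j|\xi|^2\}^2\le C|\xi|^2\le C\sum_i4\sin^2(\xi_i/2).
\]
Parseval's identity gives $\sum_j4^{-j}\|v-\psi_j*v\|^2\le C\|v\|_A^2$. Next, by \eqref{eq:hardy},
\begin{equation}\label{eq:cutoff}
\sum_{j=1}^J4^{-j}\|v-\tilde v_j\|^2\le\sum_{p\in\Omega}v(p)^2\sum_{j:\,2^{j+2}>\delta(p)}4^{-j}\le22\,\HH\|v\|_A^2.
\end{equation}
Since $\HH\ge1/(2d)$, these estimates give $\sum_jb_j^2\le C\HH\|v\|_E^2$.

\emph{Tails.} We have $\|t_j\|\le\|v\|$ and $t_J=0$. For $1\le j\le J$, write $t_{j-1}=\phi_j*v-\phi_j*(v-\tilde v_j)$. Then
\[
\|t_{j-1}\|_A\le\|v\|_A+2\sqrt d\,2^{-j}\|v-\tilde v_j\|.
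\]
Squaring, summing and using \eqref{eq:cutoff} proves the last claim. \qed

\subsection{Proof of \cref{thm:cycle} (contraction over a cycle)}\label{pf:cycle}

Let $y_0,\dots,y_{J+1}$ be the iterates of one cycle. Put $s_j=y_{j+1}-y_j$, $\Gamma=P(y_0)-P^\star$, and $\mathcal D=P(y_0)-P(y_{J+1})$. The acceptance test and \eqref{eq:Mlower} give
\begin{equation}\label{eq:steps}
\sum_j4^{-j}\|s_j\|^2\le4\mathcal D,\qquad\sum_j\|s_j\|_E^2\le4\mathcal D.
\end{equation}
Apply \cref{lem:decomposition} to $v=y_0-x^\star$. By convexity, summation by parts and \eqref{eq:B},
\begin{equation}\label{eq:gap}
\Gamma\le\langle\nabla P(y_0),v\rangle
=-\sum_j\langle s_j,B_j^Tv_j\rangle-\sum_j\langle\nabla P(y_{j+1})-\nabla P(y_j),t_j\rangle.
\end{equation}
The first sum is at most $C\sum_j2^{-j}\|s_j\|b_j\le C\sqrt{\HH\mathcal D}\,\|v\|_E$ in absolute value.

Under \eqref{A1p}, the second sum is bounded in absolute value by
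\[
\sum_j\|s_j\|_E\|t_j\|_E\le C\sqrt{(\HH+J)\mathcal D}\,\|v\|_E.
\]
Under \eqref{A1}, we bound it instead by $\sum_j\|s_j\|(\|At_j\|+L\|v\|)$. Young's convolution inequality and $4^JL\le1$ give
\[
\sum_j4^j\|At_j\|^2\le C\sum_j\Bigl(\sum_{i>j}2^{j-i}b_i\Bigr)^2\le C\sum_ib_i^2,\qquad
\sum_j4^jL^2\|v\|^2\le\tfrac43L\|v\|^2.
\]
Together with \eqref{eq:steps}, this bounds the second sum by $C\sqrt{\HH\mathcal D}\,\|v\|_E$.

In both cases \eqref{eq:gap} and \eqref{A2} yield $\Gamma^2\le CK\mathcal D\|v\|_E^2\le2C\kappa K\mathcal D\,\Gamma$. Therefore $\mathcal D\ge c\Gamma/(\kappa K)$. \qed

\subsection{Proof of \cref{lem:fields} (the step size fields)}\label{pf:fields}

Let $r=2^i$. Since $\delta$ is $1$-Lipschitz, $\chi_i=0$ where $\delta\le r+1$ and $\chi_i=1$ where $\delta\ge3r$. So $\omega_j$ vanishes outside $\Omega$ and is constant on $\{\delta\ge3\cdot2^j\}$.

Only indices with $2^i\le\varrho_j$ contribute at a given point, which gives $\omega_j\le\frac43\varrho_j^2$. If $\varrho_j<6$, then $\omega_j\ge1\ge\varrho_j^2/36$ on $\Omega$. Otherwise, the largest $i\le j$ with $3\cdot2^i\le\delta$ satisfies $i\ge1$ and $2^i\ge\varrho_j/6$. Then $\omega_j\ge4^i\ge\varrho_j^2/36$.

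Now let $R\ne\emptyset$. The difference $D_R\chi_i(p)$ vanishes unless $r<\delta(p)\le3r$. At most two indices $i\le j$ satisfy this, and for them $r\le\varrho_j(p)\le3r$. Each contributes at most $r^2(2/r)^{|R|}\le6^d\varrho_j(p)^{2-|R|}$. Finally, $|D_R\one_\Omega|\le2^d$, and this difference vanishes unless $\delta\le1$, where $\varrho_j=1$. \qed

\subsection{Proof of \cref{prop:hardy} (Hardy inequalities)}\label{pf:hardy}

For a grid square or cube $Q$, let $\bar x_Q$ be the mean of $x$ over $Q$, and let $\EE_Q(x)$ be the sum of the squared differences of $x$ along the edges inside $Q$. If $Q$ is an $r\times r$ square and $p\in Q$, then
\begin{equation}\label{eq:sobolev}
|x(p)-\bar x_Q|^2\le3(1+\ln r)\,\EE_Q(x).
\end{equation}
Indeed, the normalized cosine eigenvectors of $\EE_Q$ are indexed by $k\in\{0,\dots,r-1\}^2$. Their entries are bounded by $2/r$, and their eigenvalues are at least $4|k|^2/r^2$. By Cauchy--Schwarz, the left side of \eqref{eq:sobolev} is at most $\EE_Q(x)\sum_{k\ne0}|k|^{-2}$. There are at most $3i$ indices with $|k|_\infty=i$, which gives \eqref{eq:sobolev}.

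(a) Fix $r=2^i\le N$ and tile $\Z^2$ by $r\times r$ squares. If a tile contains a point with $r\le\delta<2r$, then the concentric square $Q$ of side $5r$ contains a point outside $\Omega$, where $x=0$. By \eqref{eq:sobolev}, $x^2\le12(1+\ln5r)\EE_Q(x)$ on the tile. Each edge lies in at most $25$ of the enlarged squares, so
\[
\sum_{p:\,r\le\delta(p)<2r}x(p)^2/\delta(p)^2\le300(1+\ln5N)\|x\|_A^2.
\]
Sum this over the at most $1+\log_2N$ values of $r$.

(b) We use the theorem of \citet{Ancona}: if $G\subsetneq\R^2$ is a simply connected domain, then $\int_Gu^2/\operatorname{dist}(\cdot,\partial G)^2\le16\int_G|\nabla u|^2$ for all $u\in H_0^1(G)$.

Let $F$ be the union of $\Z^2\setminus\Omega$, the unit segments joining adjacent points of that set, and $\R^2\setminus(0,N+1)^2$. This set is closed, connected and unbounded, so every component of $\R^2\setminus F$ is simply connected. The bilinear interpolant $u$ of $x$ is Lipschitz and vanishes on $F$, and $\int|\nabla u|^2\le\|x\|_A^2$. On the unit cell with lower left corner $p\in\Omega$, we have $\int u^2\ge cx(p)^2$ and $\operatorname{dist}(\cdot,F)\le C\delta(p)$. Applying Ancona's inequality on each component proves (b).

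(c) We follow \citet{Hajlasz}. Let $\mu$ be the centered maximal function, over cubes, of $\sum_i|D_ix|$. Let $Q$ be the cube of radius $r$ about $p$. By the $\ell^1$ Poincar\'e inequality, the mean of $|x-\bar x_Q|$ over $Q$ is at most $Cr\mu(p)$. Telescoping over the radii $r,\lfloor r/2\rfloor,\dots,0$ gives $|x(p)-\bar x_Q|\le Cr\mu(p)$.

For $r=2\delta(p)$, the function $x$ vanishes on a fraction $\vartheta$ of $Q$, so $\vartheta|\bar x_Q|\le Cr\mu(p)$. Hence $|x(p)|\le C\vartheta^{-1}\delta(p)\mu(p)$. The Hardy--Littlewood maximal theorem on $\Z^d$ gives $\|\mu\|\le C\|x\|_A$. \qed

\subsection{Proof of \cref{thm:slow} (slowly varying metrics)}\label{pf:slow}

Let $\varphi$ be the unit vector proportional to $\prod_{i=1}^2\sin(\pi p_i/(N+1))$, and let $\Sigma$ be multiplication by $(-1)^{p_1+p_2}$. Then $\varphi$ and $\Sigma\varphi$ are orthogonal eigenvectors of both $H_1$ and $H_2$. Their eigenvalues are the extreme ones, $\lambda=4\sin^2\frac{\pi}{2(N+1)}$ and $\bar\lambda=4-\lambda$. Take
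\[
z_0=\lambda^{-1/2}\varphi+\bar\lambda^{-1/2}\Sigma\varphi,\qquad u_k:=H_2z_k.
\]
Then $\|z_0\|_A=2$ and $u_0=H_1z_0=H_2z_0$. The Lagrangian $\LL(x,u)=g_1(x)+\langle u,x\rangle-g_2^*(u)$ satisfies
\[
\LL(z_0,\cdot)\le P(z_0)=2,\qquad\LL(\cdot,u_0)\ge-g_1^*(-u_0)-g_2^*(u_0)=-2.
\]

We use the one-step inequality of \citet{PG} and \citet{SI}, with the initial pair as the comparison point. Put $\Phi_k(z,u)=\|z-z_0\|_{M_k}^2+\|u-u_0\|_{M_k^{-1}}^2$, and let $x$ be the point $x^1$ of iteration $k$. The proximal steps give
\[
x=z_{k+1}+M_k^{-1}(u_{k+1}-u_k),\qquad\nabla g_1(x)+u_{k+1}=M_k(z_k-z_{k+1}),
\]
and $\nabla g_2^*(u_{k+1})=z_{k+1}$. By convexity of $g_1$ and $g_2^*$,
\begin{align*}
-4&\le\LL(x,u_0)-\LL(z_0,u_{k+1})\\
&\le\langle M_k(z_k-z_{k+1}),x-z_0\rangle+\langle u_{k+1}-u_0,z_{k+1}-x\rangle\\
&=\tfrac12\Phi_k(z_k,u_k)-\tfrac12\Phi_k(z_{k+1},u_{k+1})-\tfrac12\|x-z_k\|_{M_k}^2.
\end{align*}
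Since $\Phi_0(z_0,u_0)=0$ and $\Phi_k\le\Delta(M_{k-1},M_k)\Phi_{k-1}$, induction gives
\[
\Phi_{k-1}(z_k,u_k)\le8k\Delta_{0,k-1}.
\]
The metric is diagonal, so the arithmetic--geometric mean inequality at each grid point gives a lower bound that does not involve it:
\[
\Phi_{k-1}(z_k,u_k)\ge2\langle\Sigma(z_k-z_0),u_k-u_0\rangle.
\]

Put $q=(\bar\lambda/\lambda)^{1/2}=\cot\frac{\pi}{2(N+1)}\ge2N/\pi$. We have $\langle\Sigma z_0,u_0\rangle\ge q$, $\|z_0\|\le(2/\lambda)^{1/2}$ and $\|u_0\|\le(2\bar\lambda)^{1/2}$. If $\|z_k\|_A\le\frac15$, then $\|z_k\|\le\frac15(2\lambda)^{-1/2}$ and $\|u_k\|\le\frac15\bar\lambda^{1/2}$. Therefore
\[
\langle\Sigma(z_k-z_0),u_k-u_0\rangle\ge\Bigl(1-\tfrac15-\tfrac{\sqrt2}5-\tfrac1{25\sqrt2}\Bigr)q\ge0.48\,q.
\]
It follows that $k\Delta_{0,k-1}\ge0.24N/\pi>N/14$. \qed

\subsection{Proof of \cref{thm:three} (three dimensions)}\label{pf:three}

Let $N=m^3$ with $m$ large, and let $\ell=m^2$. Partition $Q_N$ into $N$ cubic cells of side $\ell$. Form $\Omega$ by deleting from each cell the corner with the smallest coordinates.

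The solution is $x^\star=A^{-1}\one$. The function $x=\one_\Omega\operatorname{dist}(\cdot,\Z^3\setminus Q_N)$ has $\langle\one,x\rangle\ge cN^4$ and $\|x\|_A^2\le CN^3$. Hence
\begin{equation}\label{eq:energy}
\|x^\star\|_A^2\ge\langle\one,x\rangle^2/\|x\|_A^2\ge cN^5.
\end{equation}
Let $M$ be a stable diagonal metric, and put $y=(I-T_M)x^\star=B^{-1}\one$. We show that $\|y\|_A$ is much smaller than $\|x^\star\|_A$.

\emph{Step 1: the first two sweeps.} Put $y_1=(M+H_1)^{-1}\one$ and $y_2=(M+H_2)^{-1}My_1$, so that $y=(M+H_3)^{-1}My_2$. The matrices $(M+H_i)^{-1}$ have nonnegative entries, and $(M+H_i)^{-1}M$ has row sums at most one. Also $y_1\le H_1^{-1}\one\le N^2$. Hence $0\le y_1,y_2,y\le N^2$. Summing the equation for $y_1$ along a grid line gives $My_1\le N$ pointwise.

Fix $p\in\Omega$, and let $\varphi=(M+H_2)^{-1}M\one_{\{p\}}$. Then $0\le\varphi\le1$ and $(My_2)(p)=\langle\varphi,My_1\rangle$. The function $\varphi$ is supported on the segment of $\Omega$ through $p$ in direction $2$. Away from $p$, its second difference along this segment equals $M\varphi\ge0$. So on each side of $p$ it is convex and decreases to zero.

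For an integer $a\ge1$, the sum of $M\varphi$ over the points on one side at distance greater than $a$ telescopes. It is at most the decrement of $\varphi$ between distances $a$ and $a+1$, which is at most $1/a$ by convexity. We use $My_1\le N$ within distance $a$ of $p$, and $y_1\le N^2$ beyond it. With $a=\lceil\sqrt N\rceil$ this gives
\[
(My_2)(p)\le(2a+1)N+2N^2/a\le CN^{3/2}.
\]

\emph{Step 2: the last sweep.} Let $y(t)$ denote the value of $y$ at height $t$ above a deleted corner, in direction $3$. Then $y(0)=0$, and $\Lambda_3y=M(y_2-y)\le CN^{3/2}$ for $0<t<\ell$. Put $a'=\lceil N^{1/4}\rceil$. Comparison with a parabola on $[0,a']$ gives
\[
y(t)\le CN^{3/2}t(a'-t)+N^2t/a'\le CN^{7/4}t\qquad(0\le t\le a').
\]
In particular, $y(t)\le CN^{15/8}$ at the lowest $t_0=\lceil N^{1/8}\rceil$ heights.

\emph{Step 3: the mean of $y$.} Let $Q$ be a cell. Apply \eqref{eq:sobolev} in each of its lowest $t_0$ horizontal slices, at the point of the slice on the vertical line through the deleted corner. The average of these $t_0$ slice means is then at most
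\[
CN^{15/8}+C\bigl(\EE_Q(y)\log N/t_0\bigr)^{1/2}.
\]
By Cauchy--Schwarz on the vertical edges, any two slice means in $Q$ differ by at most $(\EE_Q(y)/\ell)^{1/2}$. Since $\ell\ge t_0$, the displayed bound also holds for $\bar y_Q$.

Average over the $N$ cells, and let $\bar y=N^{-3}\langle\one,y\rangle$. We get
\[
\bar y\le CN^{15/8}+C\bigl(N^{-9/8}\|y\|_A^2\log N\bigr)^{1/2}.
\]
Stability gives $\|y\|_A^2\le2\langle By,y\rangle=2N^3\bar y$. Substituting this, we find $\bar y\le CN^{15/8}\log N$. By \eqref{eq:energy},
\begin{equation}\label{eq:small}
\|(I-T_M)x^\star\|_A^2\le CN^{-1/8}\log N\,\|x^\star\|_A^2.
\end{equation}

\emph{Step 4: many iterations.} Write $T_i=T_{M_i}$. Since $z_0=0$,
\[
z_k=(I-T_{k-1}\cdots T_0)x^\star=\sum_{i=0}^{k-1}T_{k-1}\cdots T_{i+1}(I-T_i)x^\star.
\]
Each $T_i$ is nonexpansive, so \eqref{eq:small} gives $\|z_k\|_A\le CkN^{-1/16}\sqrt{\log N}\,\|x^\star\|_A$. Halving the error requires $\|z_k\|_A\ge\frac12\|x^\star\|_A$, and the bound on $k$ follows. \qed

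\end{document}
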